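# A Short Proof of Sample Efficient Feature Selection for Factored MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The state of a factored Markov decision process may include many features that have no bearing on reward. The main theorem of Guo and Brunskill (2017) states that their algorithm, FS-EE, becomes near-optimal after a number of steps exponential only in the in-degree $J$ of the necessary features. We give a short, self-contained proof based on a telescoping sum and a martingale inequality. It needs neither their Superset Assumption nor a mixing time, and it can lower the factor $n^{4J}d^{8J}$ in their bound to $n^Jd^J$. We supply a new routine for the generic learning stage of FS-EE and cap the length of its exploration stage. An example shows that the uncapped stage can take exponentially long.

## 1. Introduction

A learner that is handed every available measurement should not have to model them all. In a factored Markov decision process (FMDP), the cost of learning grows exponentially with the number of parents per feature, so one complicated but useless feature can dominate it.

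Guo and Brunskill (2017) proposed Feature Selection Explore and Exploit (FS-EE) to avoid this cost. FS-EE tries in-degrees $K=1,2,\dots$ in turn. For each $K$ it runs an exploration stage, LearnAndSelect, and then a learning routine on the surviving features. Their analysis combines a simulation lemma, an explore-or-exploit lemma, a reachability argument, the sample complexity of the Adaptive $k$-Meteorologists algorithm, and a Superset Assumption that makes wrong parent sets detectable.

Our contribution is a proof that uses none of these. The key observation is that any gap between promised and collected reward splits exactly among the table entries of the model that made the promise. We keep a running balance for each entry and retire the entry when its balance passes a threshold. The threshold bounds the total gap. A martingale inequality shows that correct entries survive, so the promise stays near the optimum or above it.

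We prove both conclusions of the theorem for FS-EE specified as follows.

- The second stage of FS-EE is a generic slot, which Guo and Brunskill fill with a Meteorologist variant. We fill it with a routine called Audit, and make no claim about their variant.
- We fix the test thresholds that LearnAndSelect leaves open, and stop that stage after a set number of steps. This cap is a repair, for the reason given in Section 4.

The cap may be zero. That choice gives the best bound, and the whole argument is then Lemmas 1, 2 and 4.

## 2. Related Work

Strehl et al. (2007), Diuk et al. (2009) and Chakraborty and Stone (2011) learn FMDPs with unknown parent sets, and Rosenberg and Mansour (2021) give regret bounds for this problem. Their guarantees depend on the in-degree of all features. Efroni et al. (2022) allow complicated irrelevant features, but require them to be unaffected by actions. We know of no proof of the present theorem other than that of its authors.

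Most of our ingredients are borrowed. Optimism under a bound on the range of the bias function is from Bartlett and Tewari (2009); see also Fruit et al. (2018). Bounding that range by the diameter and telescoping along the trajectory follow Jaksch et al. (2010). Maillard et al. (2013) and Jiang et al. (2017) reject hypotheses that fail to deliver their promised value.

The closest idea is to test a model against its own value function, as in Sun et al. (2019) and Ayoub et al. (2020). Osband and Van Roy (2014) and Sun et al. (2019) also split model error among factors, for FMDPs of known structure. What we add is an exact, signed split, given by the usual Doob decomposition, with a separate sequential test for each table entry. This requires no accuracy at all on unnecessary features.

## 3. Setting

We use the model of Guo and Brunskill. A state $s$ has $n$ features, each with $d\ge2$ values, and $s[W]$ is its restriction to a set $W$ of features. The action set $A$ is finite. The reward $r\in[0,R_{\max}]$ is a sum of $\ell$ components. Like a feature, each component is observed and has a known domain of size $d$, which lies in $[0,R_{\max}]$.

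Put $k=n+\ell$. A step produces an outcome $o=(o_1,\dots,o_k)$, listing the next state $s'$ and then the reward components. Given the past and the action $a$, coordinate $o_i$ has law $P_i(\cdot\mid s[\mathrm{Par}_{i,a}],a)$, and $o_1,\dots,o_n$ are independent.

The set $F$ of necessary features contains the parents of its own members and of every reward component. Each of these parent sets has size at most $J$, where $1\le J\le n$. The learner does not know $F$, $J$, the parent sets or the laws $P_i$. We write $U^*$ for the optimal average reward.

The bound of Guo and Brunskill does not display $\ell$. When comparing with it we take $\ell\le n^{J+O(1)}$, which allows one component for every possible parent set.

## 4. Difficulty of Feature Selection

LearnAndSelect continues until every assignment to every $2K$ surviving features has been seen $m$ times. The original analysis argues that failing to reach an assignment produces data that refute some parent set. This step needs the model to be optimistic about reaching the assignment, which can fail when a feature has more than $K$ parents.

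Consider an unnecessary feature that stays at 0 until a long password is entered. Every parent set predicts it perfectly on the data collected, so it is never discarded. Yet the stage cannot end until the feature has been seen at 1. The appendix turns this into a domain with $J=1$ and diameter $O(n)$ on which the uncapped stage takes $2^{\Omega(n)}$ steps.

### 4.1 Intuition for an Audit

A wrong model does harm only if it promises reward that does not arrive. Reveal the next state one feature at a time, and record how far each feature lowers the model's forecast of value. These changes, together with the errors in predicted reward, add up to the whole forecast error.

If a feature's table is correct, its share has mean zero however wrong the other tables are, because the next features are conditionally independent. A persistent shortfall therefore lands on incorrect entries. There are exponentially many models, but after rounding there are few possible entries.

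## 5. Algorithm

Algorithm 1 is the outer loop of FS-EE with integer caps $L_K\ge0$. We call one iteration a *round*. The inputs $m$ and $H$ are the visit count and episode length of LearnAndSelect.

> **Algorithm 1: FS-EE with caps**
>
> For $K=1,\dots,n$:
> 1. Run LearnAndSelect$(K,m,H)$ for at most $L_K$ steps. Let $\hat F$ be the set of features it has not discarded.
> 2. Run Audit$(K,\hat F)$.

Let $D\ge1$ bound the diameter (Assumption 1). Round $K$ uses the constants

$$
C=(D+1)R_{\max},\qquad \alpha=\frac{\epsilon}{8kdC},\qquad \Lambda=\frac{4kd|A|(nd)^K}{\alpha},
$$

$$
B=\frac{\ln(4n\Lambda/\delta)}{8\alpha},\qquad N=\left\lceil\frac{2\bigl(L_KR_{\max}+C\Lambda(B+3)\bigr)}{\epsilon}\right\rceil .
$$

### 5.1 Audit

**Plans.** A *plan* consists of:

- a set $I$ of coordinates, made up of all reward components and some features of $\hat F$;
- for each $i\in I$ and action $a$, a set $W_{i,a}\subseteq\hat F$ of at most $K$ features, and a distribution $q_i(\cdot\mid v,a)$ for each assignment $v$ to $W_{i,a}$;
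- a function $h$ from states to $[0,DR_{\max}]$ that depends only on the features in $I$.

Let $Q(s,a)$ be the expectation of $r+h(s')$ when the coordinates in $I$ are drawn independently from these tables. The *promise* of the plan is

$$
g=\min_s\Bigl(\max_aQ(s,a)-h(s)\Bigr).
$$

**Labels.** The *label* of the table entry $q_i(x\mid v,a)$ is

$$
\bigl(i,\ a,\ W_{i,a},\ v,\ x,\ \lfloor q_i(x\mid v,a)/\alpha\rfloor\bigr).
$$

There are at most $2(nd)^K$ pairs $(W,v)$ and at most $2/\alpha$ values of the last component, so there are at most $\Lambda$ labels. Each label has a *balance*, shared by all plans. A label is *retired* once its balance exceeds $B$. A plan is *admissible* if none of its labels is retired.

**Charges.** Suppose a plan takes action $a$ in state $s$ and observes $o$. Abbreviate $q_i=q_i(\cdot\mid s[W_{i,a}],a)$. For a reward component $i$, put $w_i(x)=x$. For a feature $i\in I$, put

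$$
w_i(x)=\mathbb E_Y\,h(o_1,\dots,o_{i-1},x,Y_{i+1},\dots,Y_n),
$$

where the $Y_j\sim q_j$ for $j\in I$ are independent and the other $Y_j$ are arbitrary. The *charge* to the entry $q_i(x)$ is

$$
\Delta_{i,x}=\frac{w_i(x)}{C}\bigl(q_i(x)-\mathbf 1\{o_i=x\}\bigr).
$$

Since $0\le w_i(x)\le C$, every charge lies in $[-1,1]$.

> **Algorithm 2: Audit$(K,\hat F)$**
>
> Set all balances to 0. Repeat for $N$ steps:
> 1. At the first step, and after any retirement, choose an admissible plan whose promise is within $\epsilon/4$ of the supremum over admissible plans. If there is none, act arbitrarily for the rest of the round.
> 2. Take an action maximizing $Q(s,\cdot)$ and observe $o$.
> 3. For each $i\in I$ and each value $x$, add $\Delta_{i,x}-2\alpha$ to the balance of the label of $q_i(x)$.

As in the original theorem, we count samples and ignore the computational cost of optimistic planning.

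### 5.2 The Tests in LearnAndSelect

This subsection matters only if $L_K>0$. LearnAndSelect starts with every $K$-element set as a candidate parent set for each coordinate and action. It discards a feature only when that feature runs out of candidates. How it chooses actions plays no part in our proof.

A *cell* is a triple $(a,W,v)$ with $|W|\le2K$. It is visited when $a$ is taken in a state with $s[W]=v$. An *estimate* is the empirical law of a coordinate over a block of at least $m$ successive visits to a cell in the current round. Distances are Euclidean. Candidates are rejected by two tests.

- **Superset Test.** Reject $W$ if its estimate in some cell is more than $2\eta$ from an estimate in a cell that refines it.
- **Meteorologist test** (Diuk et al., 2009). For two candidates, take the first $m$ steps at which their current estimates are at least $3\eta$ apart. Reject the candidate with strictly larger total squared prediction error on those steps.

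With $\Gamma=2k|A|(nd)^{2K}(L_K+1)^2$, we take the least $\eta>0$ such that

$$
\Gamma\bigl(2d\,e^{-2m\eta^2/d}+e^{-m\eta^4}\bigr)\le\frac{\delta}{2n}. \tag{1}
$$

## 6. Theoretical Analysis

Section 6.1 states the assumption, and Section 6.2 derives the main theorem from one lemma per stage. Section 6.3 proves two standard facts. Sections 6.4 and 6.5 prove the two stage lemmas.

### 6.1 Assumptions

**Assumption 1 (Diameter Assumption).** For any states $s$ and $s'$, some policy started at $s$ reaches $s'$ in at most $D$ expected steps.

As in the original FS-EE, the parameters may depend on $D$.

### 6.2 Main Theorem

Let $T_{\epsilon,D}=\max(D,T_\epsilon)$, where $T_\epsilon$ is the $\epsilon$-return mixing time. The bound of Guo and Brunskill is $O(G_J)$, where, for a constant $c$,

$$
G_K=\frac{K^4T_{\epsilon,D}^{18}\,n^{4K+c}|A|^4d^{8K+c}R_{\max}^4}{\epsilon^6}\log\frac{n|A|dR_{\max}KT_{\epsilon,D}}{\epsilon\delta}.
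$$

**Theorem 1.** *Let $0<\epsilon\le R_{\max}$ and $0<\delta<1/2$. Under Assumption 1, Algorithm 1 has the following properties for any $m,H\ge1$ and any caps.*

1. *The number of steps up to and including round $J$ is*
$$
O\!\left(\frac{R_{\max}}{\epsilon}\sum_{K\le J}L_K+\frac{Jk^3n^Jd^{J+3}|A|D^3R_{\max}^3}{\epsilon^3}\log\frac{kd|A|DR_{\max}}{\epsilon\delta}\right). \tag{2}
$$
2. *With probability at least $1-\delta$, in every round $K\ge J$ the collected reward, averaged over both stages, is within $\epsilon$ of $U^*$.*

*In particular, for $\epsilon\le1$ and any caps $L_K=O(\epsilon G_K/R_{\max})$, the count in item 1 is $O(G_J)$.*

For $\epsilon>R_{\max}$, item 2 holds for every algorithm. A normalization such as $\epsilon\le1$ is implicit in $G_J$, which tends to 0 when $\epsilon$ and the rewards are scaled up together. For $R_{\max}=1$, the permitted caps include the full running time that Guo and Brunskill assign to LearnAndSelect.

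*Proof.* Round $K$ has at most $L_K+N$ steps, and

$$
\frac{C\Lambda(B+3)}{\epsilon}=O\!\left(k^3d^3|A|(nd)^K\,\frac{C^3}{\epsilon^3}\,K\log\frac{kd|A|C}{\epsilon\delta}\right).
$$

These bounds grow at least geometrically in $K$, so summing them gives (2). The last claim follows because $G_K$ also grows geometrically, $D\le T_{\epsilon,D}$, $\epsilon^3\le R_{\max}$, and $k^3n^J=O(n^{4J+c})$.

For item 2, Lemmas 3 and 4 each fail with probability at most $\delta/(2n)$ in a given round $K\ge J$. With probability at least $1-\delta$, neither ever fails. Each step of LearnAndSelect earns within $R_{\max}$ of $U^*$. So the total reward of such a round differs from $U^*$ times its length by at most

$$
L_KR_{\max}+\frac{\epsilon N}{2}+C\Lambda(B+3)\le\epsilon N.
$$

The round has at least $N$ steps. ∎

### 6.3 Small Lemmas

We use three classical inequalities.

- *Hoeffding's lemma.* If $X$ lies in an interval of length 1, then $\mathbb Ee^{\lambda X}\le e^{\lambda\mathbb EX+\lambda^2/8}$.
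- *Ville's inequality.* A nonnegative supermartingale started at 1 ever exceeds $u$ with probability at most $1/u$.
- *Azuma–Hoeffding* (for Lemma 3 only). If each of $m$ variables lies, given the past, in an interval of length $\lambda$, then their sum exceeds the sum of their conditional means by $u>0$ with probability at most $e^{-2u^2/(m\lambda^2)}$.

**Lemma 1 (Bias Lemma).** *There is a function $h^*$ with values in $[0,DR_{\max}]$, depending only on $s[F]$, such that for every $s$,*

$$
U^*+h^*(s)=\max_a\mathbb E[\,r+h^*(s')\mid s,a\,].
$$

*Proof.* Let $V_\gamma\in[0,R_{\max}/(1-\gamma)]$ be the optimal value at discount $\gamma<1$. The mean reward and the law of $s'[F]$ depend only on $(s[F],a)$. Value iteration from 0 therefore shows that $V_\gamma$ depends only on $s[F]$.

Travelling from $s$ to any state $\bar s$ in time $\tau$, with $\mathbb E\tau\le D$, and then acting optimally gives

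$$
V_\gamma(s)\ge\mathbb E[\gamma^\tau]V_\gamma(\bar s)\ge\bigl(1-(1-\gamma)D\bigr)V_\gamma(\bar s)\ge V_\gamma(\bar s)-DR_{\max}.
$$

So $h_\gamma=V_\gamma-\min V_\gamma$ lies in $[0,DR_{\max}]$. With $g_\gamma=(1-\gamma)\min V_\gamma\in[0,R_{\max}]$, the Bellman equation reads

$$
g_\gamma+h_\gamma(s)=\max_a\mathbb E[r+\gamma h_\gamma(s')\mid s,a].
$$

Take a limit point $(g^*,h^*)$ as $\gamma\to1$. Summing the limiting equation along a trajectory shows that no policy averages more than $g^*$ and that the greedy policy attains it. Hence $g^*=U^*$. ∎

**Lemma 2 (Drift Lemma).** *Let $(\mathcal G_t)$ be a filtration and let $X_t$ be $\mathcal G_{t+1}$-measurable. Suppose that, given $\mathcal G_t$, either $X_t=0$ surely, or $X_t$ lies in an interval of length 1 and has mean at most $-\alpha$. Then the probability that some partial sum $X_1+\dots+X_t$ exceeds $B$ is at most $e^{-8\alpha B}$.*

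*Proof.* Hoeffding's lemma gives $\mathbb E[e^{8\alpha X_t}\mid\mathcal G_t]\le1$. Apply Ville's inequality to $e^{8\alpha(X_1+\dots+X_t)}$. ∎

### 6.4 LearnAndSelect

All we need from this stage is that it keeps the necessary features. This is immediate when $L_K=0$.

**Lemma 3 (Retention Lemma).** *If $K\ge J$, then $F\subseteq\hat F$ with probability at least $1-\delta/(2n)$.*

*Proof.* Call $W$ *sufficient* for $(i,a)$ if it contains $\mathrm{Par}_{i,a}$. Every necessary feature has a sufficient candidate for each action, so it is enough that no sufficient candidate is rejected. There are at most $\Gamma$ possible estimates and at most $\Gamma$ ordered pairs of candidates.

Successive visits to a cell of a sufficient set give independent draws from the true law $p$. By Azuma–Hoeffding applied to each of the $d$ values, an estimate there is more than $\eta$ from $p$ with probability at most $2de^{-2m\eta^2/d}$. If this never happens, the Superset Test rejects no sufficient set, because its supersets are also sufficient.

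Now consider a Meteorologist comparison step at which the sufficient candidate predicts $q$ with $\|q-p\|\le\eta$, and its rival predicts $q'$. Then $\|q'-p\|\ge2\eta$. Writing $e$ for the indicator vector of the outcome, the difference $\|q-e\|^2-\|q'-e\|^2$ lies in $[-2,2]$ and has conditional mean

$$
\|q-p\|^2-\|q'-p\|^2\le-3\eta^2.
$$

Replace this difference by $-3\eta^2$ if $\|q-p\|>\eta$ or if the step never occurs. By Azuma–Hoeffding, the $m$ resulting terms have a positive sum with probability at most $e^{-9m\eta^4/8}\le e^{-m\eta^4}$. A union bound and (1) finish the proof. ∎

### 6.5 Instantiating PAC-FactoredMDP-RL

**Lemma 4 (Audit Lemma).** *Suppose $K\ge J$, and condition on any history before Audit for which $F\subseteq\hat F$. With probability at least $1-\delta/(2n)$, the rewards collected by Audit satisfy*

$$
\Bigl|\sum_{t=1}^Nr_t-NU^*\Bigr|\le\frac{\epsilon N}{2}+C\Lambda(B+3).
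$$

*Proof.* The *true plan* consists of $F$ and the reward components, their true parents and tables, and $h^*$. By Lemma 1 its promise is $U^*$.

**Step 1: the true plan stays admissible.** Fix one of its entries, $p=P_i(x\mid v,a)$. Let $X_t$ be the change in the balance of its label at step $t$. Let $\mathcal G_t$ record the past, the current plan, state and action, and also the coordinates $o_1,\dots,o_{i-1}$ of step $t$ if $i$ is a feature.

Then $\mathcal G_t$ determines whether the label is charged, and if so it determines $w_i(x)$ and $q_i(x)$. Whatever plan is in use, the label is charged only if

$$
a_t=a,\qquad s_t[\mathrm{Par}_{i,a}]=v,\qquad |q_i(x)-p|<\alpha.
$$

In that case $\Pr(o_i=x\mid\mathcal G_t)=p$, using independence of the next features when $i\le n$. So $X_t$ lies in an interval of length 1, and

$$
\mathbb E[X_t\mid\mathcal G_t]=\frac{w_i(x)}{C}\bigl(q_i(x)-p\bigr)-2\alpha\le-\alpha.
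$$

By Lemma 2, except with probability $\Lambda e^{-8\alpha B}$, no label of the true plan is retired. Every chosen plan then has promise $g\ge U^*-\epsilon/4$.

**Step 2: the charges add up to the forecast error.** Fix a step, and for $0\le i\le n$ put

$$
h_i=\mathbb E_Y\,h(o_1,\dots,o_i,Y_{i+1},\dots,Y_n).
$$

For a feature $i\in I$, we have $C\sum_x\Delta_{i,x}=h_{i-1}-h_i$. For a feature outside $I$, we have $h_{i-1}=h_i$. For a reward component, $C\sum_x\Delta_{i,x}$ is its predicted mean minus its observed value. Since $h_0$ is the predicted mean of $h(s_{t+1})$ and $h_n=h(s_{t+1})$, summing gives

$$
C\sum_{i,x}\Delta_{i,x}=Q(s_t,a_t)-r_t-h(s_{t+1}).
$$

The action is greedy, so $Q(s_t,a_t)\ge g+h(s_t)$. On the event of Step 1, therefore,

$$
U^*-r_t\le\frac\epsilon4+h(s_{t+1})-h(s_t)+C\sum_{i,x}\Delta_{i,x}. \tag{3}
$$

**Step 3: sum over time.** The plan changes at most $\Lambda$ times, and between changes the $h$ terms in (3) telescope. They total at most $(\Lambda+1)DR_{\max}\le2C\Lambda$.

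A label is charged at most once per step, and only while its balance is at most $B$. So every final balance is at most $B+1$. There are at most $kdN$ charges, each entered with a deduction of $2\alpha$. Hence all charges together total at most $\Lambda(B+1)+2\alpha kdN$. Since $2\alpha kdC=\epsilon/4$, summing (3) gives

$$
NU^*-\sum_tr_t\le\frac{\epsilon N}2+C\Lambda(B+3).
$$

**Step 4: the other direction.** Given the past and the action, Lemma 1 shows that

$$
X_t=\frac{r_t+h^*(s_{t+1})-h^*(s_t)-U^*}{C}-\alpha
$$

satisfies the hypothesis of Lemma 2. So, except with probability $e^{-8\alpha B}$,

$$
\sum_tr_t-NU^*\le C\alpha N+C(B+1),
$$

which is below the claimed bound. The total failure probability is at most $(\Lambda+1)e^{-8\alpha B}\le\delta/(2n)$. ∎

## 7. Discussion and Conclusion

The guarantee of Guo and Brunskill follows from a count. There are at most $\Lambda$ labels, each can absorb only a bounded amount of missing reward beyond its small allowance per use, and the correct ones survive. The learner never has to decide which features are necessary or which parent sets are right, which is why no detectability assumption is needed.

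With all caps equal to zero and $\ell=O(n)$, the number of steps through round $J$ is

$$
\tilde O\bigl(J\,n^{J+3}d^{J+3}|A|\,(DR_{\max}/\epsilon)^3\bigr).
$$

The result concerns samples only. We do not know whether the choice of plan reduces to polynomially many calls to an FMDP planner, as Rosenberg and Mansour (2021) achieve when all parent sets are small.

## Appendix: Lock Domain

This example explains the cap. The proof of Theorem 1 does not use it.

**The domain.** There are $n=b+3$ binary features: a register $u\in\{0,1\}^b$, two locks $y_1,y_2$ that start at 0, and a fair coin $z$ tossed afresh at every step. The reward is the current value of $z$. Fix a password $\sigma\in\{0,1\}^b$. There are five actions:

- two shift a 0 or a 1 into the register;
- for $j=1,2$, the action $\mathrm{try}_j$ sets $y_j$ to $\mathbf 1\{u=\sigma\}$;
- the last one waits.

The register and locks otherwise keep their values.

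Here $F=\{z\}$, $J=1$ and $T_\epsilon\le\lceil1/\epsilon\rceil$. Any state can be reached by setting each lock, loading the register and waiting for the coin, so $D\le3b+4$. Thus $G_1$ is polynomial in $b$.

**The uncapped stage is slow.** Until the password is tried, both locks remain 0 and every estimate for them is the point mass at 0. Neither test rejects any of their candidates, whatever its positive threshold. The target $(y_1,y_2)=(1,1)$ stays unvisited, so LearnAndSelect continues with $K=1$.

Run the stage on a copy of the domain whose locks never open. In $2^{b-1}$ steps it tries at most half of all words, so some $\sigma$ goes untried with probability at least $1/2$. On that event the run coincides with the run for password $\sigma$. For this password, the first round therefore lasts at least $2^{b-1}$ steps with probability at least $1/2>\delta$.

**The Superset Assumption.** This assumption concerns a wrong parent set $W$ whose estimate errs by order $\epsilon$ on a fraction of order $\epsilon$ of new data. It asks for a set $W'\supseteq W$ of size at most $2K$, obtained by adding true parents, whose new estimate differs from that of $W$ at every setting of the added features. The size of the gap is given only as "$O(\epsilon)$". In the run above the estimates for the locks never err on the data, so the premise never arises for them. We check that the domain also satisfies the assumption on arbitrary data, with gap $\epsilon/(8b)$, for $\epsilon\le1$.

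Under each action, every coordinate that has parents is a conjunction of at most $b$ literals. Suppose the estimate of $W$ errs by more than $\epsilon$ on at least an $\epsilon$ fraction of the data. Then it does so within some cell of $W$. In that cell, let $q$ be its estimated probability of a 1, and let $\theta$ be the fraction of the data satisfying the conjunction.

If $|q-\theta|>\epsilon/(8b)$, take $W'=W$. Otherwise $\epsilon/2\le\theta\le1-\epsilon/2$. Indeed, $\theta<\epsilon/2$ would give $q<\epsilon$, so errors could occur on only a $\theta$ fraction of the cell, and the other side is symmetric.

Some literal fails on a fraction $\varphi\ge(1-\theta)/b$ of the cell. Its feature is not in $W$, because $\theta>0$. Adding that feature gives the two estimates $0$ and $\theta/(1-\varphi)$. Both differ from $\theta$ by at least $\theta(1-\theta)/b\ge\epsilon/(4b)$, and hence from $q$ by at least $\epsilon/(8b)$.
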